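# DBSCAN++ on Arbitrary Data: The Optimal Trade-off Between Queries and Clustering Error

Claude

*Autonomous unpublished manuscript*

## Abstract

DBSCAN++ accelerates DBSCAN by computing densities at only $m$ of the $n$ data points. Its known guarantee concerns the location of the core points under a regular density, at a rate that deteriorates with the dimension. We determine how well the clusters themselves can be computed, for any dataset and any symmetric dissimilarity. The error of an output is the number of core points that must be treated as non-core for it to become a correct DBSCAN clustering. Let $W$ be the sum, over core points, of the reciprocal of their number of core neighbors. We prove that uniform DBSCAN++ has expected error at most $11W(n/m)^2$. When minPts is of order $n/W$, no algorithm with $m$ adaptive density queries can improve this order. For bounded minPts, a new initialization lowers the error to $O(Wn/m)$ in $O(nm)$ time, and no algorithm with $nm$ distance evaluations can improve that order. Thus, for fixed minPts, the query complexity of DBSCAN with error $t$ is $\Theta(n^2W/t)$, regardless of dimension. We also show that one sample serves all hyperparameter settings at once. Finally, for each dataset we determine the sample size needed for exact recovery, up to a logarithmic factor.

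## 1. Introduction

DBSCAN (Ester et al., 1996) calls a point a core point if at least minPts data points lie within distance $\varepsilon$ of it, and it groups the core points by connectivity. For a general dissimilarity this takes quadratically many distance evaluations. Jang and Jiang (2019) proposed DBSCAN++, which tests only $m$ points and runs in $O(nm)$ time. They proved that the core points it finds estimate a regular level set in $\mathbb R^D$, and that subsampling adds a Hausdorff error of order $m^{-1/D}$.

That bound says little in the dimensions of their experiments, which go up to $D=784$. It also concerns only the set of core points. To recover the clusters, they must modify the linking rule. The question behind their work therefore remains: *how closely can DBSCAN's clustering be reproduced from $m$ density queries, and is subsampling the best way to do it?*

The error has to be measured with care. Two large clusters may be joined by a single close pair, and finding that pair takes $\Omega(n^2)$ distance evaluations. So no fast algorithm always returns a partition close to DBSCAN's. We use a backward error, as in numerical analysis. An output has error at most $t$ if it is a correct clustering once $t$ core points are demoted to non-core. Such an output never merges two DBSCAN clusters and never clusters a noise point. It splits a cluster only in ways that deleting $t$ points would.

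The place of the dimension is taken by one number. If the core point $x$ has $d(x)$ core neighbors, let $W=\sum_x 1/d(x)$. For example, $W\le 100$ whenever each core point is within $\varepsilon$ of core points making up 1% of the data. Our results are as follows.

1. **DBSCAN++ is accurate on every dataset.** With uniform sampling its expected error is at most $11W(n/m)^2$ (Theorem 1). Up to a logarithmic factor, this holds for all $\varepsilon$ and minPts simultaneously (Theorem 2).
2. **Exact recovery has a simple criterion.** A cut condition determines, within a factor $O(\log n)$, how large $m$ must be for zero error on a given dataset (Theorem 3).
3. **A better initialization gives linear time.** Adding fewer than $m$ connecting points to the sample reduces the error to $O(Wn/m)$ for bounded minPts. For general minPts the same holds up to a logarithm, apart from points close to the core threshold (Theorem 4).
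4. **Both rates are optimal**, even among adaptive randomized algorithms (Theorems 5 and 6).

For error $\gamma n$, the resulting complexities are:

| minPts | Resource | Necessary and sufficient | Attained by |
|---|---|---|---|
| fixed | distance evaluations | $\Theta(nW/\gamma)$ | bridge initialization |
| of order $n/W$ | density queries | $\Theta(\sqrt{nW/\gamma})$ | uniform DBSCAN++ |

The first row is the regime of Jang and Jiang's experiments, where minPts is 10. The second is the scale at which their theory is tuned. Corollary 1 gives the precise ranges.

## 2. Related Works

Existing guarantees for fast DBSCAN rely on geometry or on well-behaved clusters. Gan and Tao (2015) obtain linear expected time by relaxing the radius, with a constant exponential in the dimension. Mo, Song and Ding (2024) treat metric spaces under a doubling-dimension assumption. Esfandiari, Mirrokni and Zhong (2021) reach near-linear time for level-set estimation under regularity assumptions like those of Jiang (2017).

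The closest work is SNG-DBSCAN (Jiang, Jang and Łącki, 2020), which samples pairs of points. It recovers the clusters from $O(n\log n)$ similarity queries if they are separated and nowhere thin, with constants that depend on the dimension. The analysis of sDBSCAN (Xu and Pham, 2024) assumes that adjacent core points share many core neighbors. Our upper bounds need none of these conditions, and we know of no earlier matching lower bounds for the trade-off.

In graph terms, Theorem 1 is a vertex-sampling counterpart of the edge-sampling lemmas of Karger, Klein and Tarjan (1995) and Holm et al. (2019). Its proof uses the leave-one-out counting of Clarkson (1995) and Gärtner and Welzl (2001). The quantity $W$ is the bound of Caro (1979) and Wei (1981) on the independence number. Albertson and Berman (1991) bounded the number of cut vertices in terms of the minimum degree.

Censor-Hillel et al. (2017) showed that a $\kappa$-vertex-connected graph stays connected under vertex sampling at rate of order $\sqrt{\log n/\kappa}$. That condition is tight in the worst case, whereas Theorem 3 gives a two-sided criterion for each graph. Our proofs of Theorems 2 and 3 use sprinkling, as theirs does. Theorem 2 uses the thinning–sprinkling scheme described by Christoph, Hunter and Sudakov (2026). Grouping cuts by their trace on a random vertex set also appears in arXiv:2612.34646. The square root in our table is a birthday phenomenon, as in the monotonicity tester of Fischer et al. (2002).

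## 3. Algorithm

Let $X$ be a set of $n\ge2$ points with a symmetric dissimilarity that vanishes on the diagonal. We do not assume the triangle inequality. Write $k=\text{minPts}$. Let $B(x)$ be the set of points of $X$ within $\varepsilon$ of $x$. These are the *neighbors* of $x$, and they include $x$ itself. For $A\subseteq X$, put $B(A)=\bigcup_{x\in A}B(x)$.

**Definition 1.** The *core set* is $K=\{x:|B(x)|\ge k\}$. The *core graph* $H$ has vertex set $K$ and joins distinct core points that are neighbors.

Each DBSCAN cluster consists of a component of $H$ and some adjacent non-core points, called border points. A *density query* at $x$ evaluates the $n$ distances from $x$.

### 3.1 Uniform Initialization

> **Algorithm 1: DBSCAN++ on a set $S\subseteq X$**
> 1. Query every point of $S$, and let $C=S\cap K$.
> 2. Start one cluster for each component of the induced graph $H[C]$.
> 3. Put each point of $B(C)$ in the cluster of its nearest point of $C$.
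> 4. Label all other points as noise.

Under uniform initialization, $S$ is a uniformly random $m$-subset of $X$. Algorithm 1 follows the verbal description of Jang and Jiang. Their pseudocode also lets a border point join two clusters, which classical DBSCAN does not allow.

### 3.2 Bridge Initialization

Uniform sampling detects an edge between two groups only if it draws both endpoints. We can do better by noting that a point with many sampled neighbors is known to be core without a query of its own.

> **Algorithm 2: Bridge initialization with parameters $m,h$**
> 1. Draw independent uniform $m$-subsets $S,S'$ of $X$ and query their points.
> 2. Let $C=S\cap K$ and $K'=\{x\in X:|B(x)\cap S'|\ge h\}$.
> 3. Partition $C$ into groups, initially the components of $H[C]$. Set $Z=\emptyset$.
> 4. For each $x\in K'$ in turn: if $B(x)$ meets at least two groups, merge those groups and add $x$ to $Z$.
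> 5. Run Algorithm 1 on $S\cup Z$.

### 3.3 Time Complexity

Algorithm 1 takes $O(n|S|)$ time, counting one unit per distance. In Algorithm 2, each addition to $Z$ reduces the number of groups, so $|Z|<m$. Scanning $K'$ costs $O(nm)$ and the merges cost $O(m^2)$. Hence it makes fewer than $3m$ density queries and takes $O(nm)$ time.

## 4. Theoretical Analysis

The dataset is fixed and arbitrary, and probabilities refer to the algorithm. We write $p=m/n$ and assume $2\le m\le n$. Logarithms are natural. We assume $K\ne\emptyset$, since otherwise both algorithms are exact.

### 4.1 Measuring the error

**Definition 2.** Disjoint clusters $A_1,\dots,A_r$ *agree with* a subgraph $J$ of $H$ if $J$ has exactly $r$ components $D_1,\dots,D_r$ and
$$D_j\subseteq A_j\subseteq B(D_j)\qquad\text{for all }j.$$
Their *error*, written $\mathrm{err}$, is the least size of a set $T\subseteq K$ such that they agree with $H-T$. It is infinite if there is no such set.

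Error zero means that all core points are clustered exactly as by DBSCAN. Border points may be left as noise, as in DBSCAN\* (Campello et al., 2013), but they are never attached to a cluster they do not border.

**Definition 3.** For a graph $J$, let $d_J(x)$ be one plus the degree of $x$, and let $W(J)=\sum_x1/d_J(x)$. We abbreviate $d=d_H$ and $W=W(H)$.

Note that $W\ge1$, and that at most $aW$ core points have $d(x)\le a$.

**Remark 1.** By the Caro–Wei bound, $W$ is at most the largest number of core points that are pairwise more than $\varepsilon$ apart. For bounded data in $\mathbb R^D$ this is $O(\varepsilon^{-D})$. Under the tuning of Jang and Jiang for $\beta$-regular level sets, it is $n^{D/(2\beta+D)}$ up to logarithms, which is their choice of $m$.

However, $W$ can be far smaller. Take $n/2$ copies of the origin and $n/2$ orthonormal vectors, with $\varepsilon=1$ and $k\le n/2$. The packing number is $n/2$, while $W<2$.

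**Lemma 1.** Let $C$ be the set of sampled core points in Algorithm 1. Let $J=H-T-F$, where $T\subseteq K\setminus C$ and $F$ is a set of edges with no endpoint in $C$. Suppose that every vertex of $J$ lies in $B(C)$, and that no path in $J$ joins different components of $H[C]$. Then the output agrees with $J$.

*Proof.* The graph $J$ keeps every edge between one of its vertices and $C$. So each component $D_j$ of $J$ contains exactly one component $C_j$ of $H[C]$. All neighbors in $C$ of a vertex of $D_j$ lie in $C_j$, so that vertex is assigned to $A_j$. Finally, $A_j\subseteq B(C_j)\subseteq B(D_j)$. ∎

Taking $T=K\setminus C$ shows that Algorithm 1 always has error at most $n$.

### 4.2 Clustering error of DBSCAN++

Two facts about $W$ underlie the analysis.

**Lemma 2.** Every graph $J$ has at most $3W(J)$ cut edges and at most $7W(J)$ cut vertices.

*Proof.* Suppose there are $b$ cut edges. Deleting them leaves components $V_1,\dots,V_N$. The cut edges form a forest on these components, so $b\le N$. If $b_i$ cut edges touch $V_i$, then $d_J\le|V_i|+b_i$ on $V_i$. By Cauchy–Schwarz,
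$$W(J)\ge\sum_i\frac{|V_i|}{|V_i|+b_i}\ge\sum_i\frac1{1+b_i}\ge\frac{N^2}{N+2b}\ge\frac b3 .$$

For cut vertices, discard isolated vertices and consider the forest of blocks and cut vertices. There are at most as many cut vertices as blocks. We count four kinds of block:

- $n_1$ blocks have at most one cut vertex.
- $n_2$ blocks have exactly two cut vertices and at least three vertices.
- $n_3$ blocks have at least three cut vertices.
- The remaining blocks are cut edges, so there are at most $3W(J)$ of them.

All leaves of the forest are blocks, so $n_3\le n_1$. A non-cut vertex of a block $Q$ lies in no other block and has $d_J\le|Q|$. Hence each block of the first kind contributes at least $1/2$ to $W(J)$ through such vertices, and each block of the second kind at least $1/3$. Therefore $n_1+n_2+n_3\le2n_1+n_2\le4W(J)$. ∎

**Lemma 3.** Let $J$ be a graph on $K$ and let $S$ be a uniform $j$-subset of $X$. Then $\mathbb E\,W(J[S\cap K])\le W(J)$.

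*Proof.* In a uniformly random order, $W(J)$ is the expected number of vertices that precede all vertices adjacent to them. Let $S$ be the first $j$ points in a random order of $X$. Given $S$, the order within $S$ is uniform. A vertex with this property in $J[S\cap K]$ also has it in $J$. ∎

**Theorem 1.** Under uniform initialization, the output of Algorithm 1 agrees with $H-T-F$ for a set of core points $T$ and a set of edges $F$ with
$$\mathbb E|T|\le 8W\,\frac nm,\qquad \mathbb E|F|\le3W\Big(\frac nm\Big)^2 .$$
Moreover, $\mathbb E\,\mathrm{err}\le11W(n/m)^2$.

*Proof.* Let $T_0=K\setminus B(C)$. Let $T_1$ be the set of points of $K\setminus C$ with neighbors in two or more components of $H[C]$. Every other core point has neighbors in exactly one component, which we call its *label*.

Let $\Gamma$ be the set of edges of $H$ joining labeled points with different labels. No such edge has an endpoint in $C$. By Lemma 1, the output agrees with $H-(T_0\cup T_1)-\Gamma$.

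Each of these three sets can be recognized by enlarging the sample:

- If $x\in T_0$, then $x$ is isolated in $H[C\cup\{x\}]$.
- If $x\in T_1$, then $x$ is a cut vertex of $H[C\cup\{x\}]$.
- If $xy\in\Gamma$, then $xy$ is a cut edge of $H[C\cup\{x,y\}]$.

Count pairs $(S,x)$ with $x\in T_1$ according to the $(m+1)$-set $S\cup\{x\}$. Lemmas 2 and 3 give
$$\mathbb E|T_1|\le\frac{\binom n{m+1}}{\binom nm}\cdot7W\le\frac{7W}p. \tag{1}$$
A graph $J$ has at most $W(J)$ isolated vertices, so the same count gives $\mathbb E|T_0|\le W/p$. Counting according to $(m+2)$-sets gives
$$\mathbb E|\Gamma|\le\frac{\binom n{m+2}}{\binom nm}\cdot3W\le\frac{3W}{p^2}.$$

Take $T=T_0\cup T_1$ and $F=\Gamma$. For the last claim, delete one endpoint of each edge of $\Gamma$ instead of the edge, and apply Lemma 1 again. ∎

**Remark 2.** If a few close pairs may be ignored as well, the required sample size does not depend on $n$. In expectation, the output is exact after discarding $8W/m$ of the points, as a fraction of $n$, and $3W/m^2$ of the pairs, as a fraction of $n^2$.

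### 4.3 All hyperparameter settings at once

The distances from $S$ suffice to run Algorithm 1 at every $\varepsilon$ and $k$. We now show that all these runs are accurate together, so the hyperparameters may be tuned after sampling. A *$q$-random* set contains each point independently with probability $q$.

**Lemma 4.** Let $a\ge1$.

(i) Every edge set $\Gamma$ has a subset $F$ of maximum degree at most $\lceil a\rceil$, and a set $T'$ of at most $2|F|/a$ of its endpoints, such that $T'$ meets every edge of $\Gamma\setminus F$.

(ii) Suppose $F$ has maximum degree at most $\lceil a\rceil$ and $q\le1/(2a)$. Then a $q$-random set contains no edge of $F$ with probability at most $\exp(-q^2|F|/2)$.

*Proof.* For (i), take $F$ maximal and let $T'$ be its vertices of degree $\lceil a\rceil$.

For (ii), Janson's inequality (see Alon and Spencer, 2016) bounds the probability by $\exp(-q^2|F|+\Delta/2)$. Here $\Delta$ is $q^3$ times the number of ordered pairs of distinct intersecting edges, so $\Delta\le2a|F|q^3\le q^2|F|$. ∎

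**Lemma 5.** Let $\ell\ge1$.

(i) With probability at least $1-e^{-\ell}$, the set $T_0=K\setminus B(C)$ satisfies $p|T_0|\le2\ell W$.

(ii) If $S_1$ is $q$-random, then with probability at least $1-2e^{-\ell}$ the graph $H[S_1\cap K]$ has at most $4\ell W$ components.

*Proof.* (i) At most $\ell W/p$ core points have $pd(x)\le\ell$. Any other core point lies in $T_0$ with probability at most $e^{-pd(x)}\le\ell e^{-\ell}/(pd(x))$. Sum over these points and apply Markov's inequality.

(ii) Give the points independent uniform marks $u_x\in[0,1]$, and let $S_1=\{x:u_x\le q\}$. The point with the smallest mark in each component is a local minimum of $u$ in $H$.

The number of core points with $u_x\le\ell/d(x)$ is a sum of independent indicators with mean at most $\ell W$. It exceeds $3\ell W$ with probability at most $e^{(e-4)\ell W}\le e^{-\ell}$.

A point is a local minimum with $u_x>\ell/d(x)$ with probability at most $e^{-\ell}/d(x)$. By Markov's inequality, there are more than $W$ such points with probability at most $e^{-\ell}$. ∎

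**Theorem 2.** There is an absolute constant $c_0$ such that, under uniform initialization, the following holds with probability at least $1-\delta$. For every $\varepsilon$ and $k$, the output agrees with $H-T-F$ for some $T,F$ with
$$p|T|+p^2|F|\le c_0W\log(n/\delta),$$
where $H$ and $W$ are those of the setting $(\varepsilon,k)$. Moreover, $\mathrm{err}\le c_0W(n/m)^2\log(n/\delta)$ at every setting.

*Proof.* Fix a setting and $\ell\ge1$. Define $T_0,T_1,\Gamma$ as in Theorem 1. Apply Lemma 4(i) to $\Gamma$ with $a=1/p$ to obtain $F$ and $T'$. Put
$$T=T_0\cup T_1\cup T',\qquad Y=p|T_1|+p^2|F|.$$
Lemma 1 applies to $H-T-F$, and $p|T|+p^2|F|\le p|T_0|+3Y$. In view of Lemma 5(i), it remains to bound $Y$.

Call the points of $T_1$ and the edges of $F$ *links*, with weights $p$ and $p^2$ respectively. Each link is the interior of a path between two points of $C$ in different components of $H[C]$. Fix such a pair of *anchors* for each link, as a function of $S$.

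*Thinning.* Let $S_1,S_2$ be independent $q$-random subsets of $X$, with $q=p/8$. Let $\mathcal G$ be the event $|S_1\cup S_2|\le m$. On $\mathcal G$, let $S$ be a uniform $m$-set containing $S_1\cup S_2$. Otherwise let $S$ be a fresh uniform $m$-set. By symmetry, $S$ is uniform.

Also by symmetry, $\Pr(\mathcal G,\ u,v\in S_1\mid S)$ has the same value $\beta$ for all $S$ and all distinct $u,v\in S$. Given $u,v\in S_1$, the other points of $S_1\cup S_2$ number at most $m/4$ in expectation. So $\mathcal G$ then fails with probability at most $(m/4)/(m-1)\le1/2$. Hence
$$\beta p^2\ge\Pr(\mathcal G,\ u,v\in S_1)\ge q^2/2,$$
and $\beta\ge1/128$.

Color the components of $H[C]$ red or blue, independently and uniformly. A link *survives* if $\mathcal G$ holds and its anchors lie in $S_1$ and have different colors. Given $S$, each link survives with probability at least $1/256$. The surviving weight is at most $Y$, so it is at least $Y/512$ with conditional probability at least $1/512$.

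For $y>0$, let $\mathcal E_y$ be the event that some red–blue coloring of the components of $H[S_1\cap K]$ has the two properties below. Here $R_1$ and $R_2$ denote the sets of core points with a red neighbor and with a blue neighbor.

(a) There are points of $R_1\cap R_2$, and $R_1$–$R_2$ edges forming a graph of maximum degree at most $\lceil1/p\rceil$, whose total weight is at least $y$.

(b) $S_2$ contains no point of $R_1\cap R_2$ and no $R_1$–$R_2$ edge.

If the surviving weight is at least $y$, the coloring inherited from $H[C]$ satisfies (a). It also satisfies (b), because $S_2\subseteq S$ and no path in $H[C]$ joins red to blue. Therefore
$$\Pr(Y\ge512y)\le512\Pr(\mathcal E_y).$$

*Sprinkling.* Fix $S_1$ and a coloring satisfying (a). Either the points or the edges in (a) have weight at least $y/2$. Since $S_2$ is independent of $S_1$, (b) has probability at most $e^{-y/16}$ in the first case. In the second case it has probability at most $e^{-y/256}$, by Lemma 4(ii).

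Take $y=1024\ell W$. Lemma 5(ii) and a union bound over colorings give
$$\Pr(\mathcal E_y)\le2e^{-\ell}+2^{4\ell W}e^{-4\ell W}\le3e^{-\ell}.$$

Thus $p|T|+p^2|F|=O(\ell W)$ except with probability $1537e^{-\ell}$. At most $n^3$ settings with $K\neq\emptyset$ are distinct, so we may take $\ell=\log(1537n^3/\delta)$. The bound on the error follows by deleting one endpoint of each edge of $F$. ∎

### 4.4 Recovering the connected components exactly

The weights $p$ per point and $p^2$ per edge also govern exact recovery. Let $e(A,A')$ be the number of edges of $H$ between $A$ and $A'$.

**Definition 4.** For $a\ge1$, the core graph is *$a$-robust* if:

(i) $d(x)\ge2a$ for all $x\in K$; and

(ii) whenever a component of $H$ is partitioned into $A,T,A'$ with $|A|,|A'|\ge a$, we have $|T|/a+e(A,A')/a^2\ge1$.

**Theorem 3.** There is an absolute constant $c_0$ such that, under uniform initialization:

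(a) If $H$ is $a$-robust and $m\ge c_0(n/a)\log(n/\delta)$, then $\mathrm{err}=0$ with probability at least $1-\delta$.

(b) If $H$ is not $a$-robust and $m\le n/(10a)$, then $\mathrm{err}=0$ with probability at most $1/3$.

*Proof.* The error is zero exactly when $K\subseteq B(C)$ and $H[C\cap D]$ is connected for each component $D$ of $H$. This property is preserved when points are added to $S$.

(a) Draw $2\ell$ independent $q$-random sets with $q=1/(2a)$. Their union has size at most $3\ell n/a$ except with probability $e^{-\ell}$. For $\ell=O(\log(n/\delta))$ and large $c_0$, we can therefore couple $S$ to contain the union on this event. After the first $\ell$ sets, every core point has a sampled core neighbor except with probability $ne^{-\ell}$. From then on, adding points creates no new component of $H[C]$.

Call a component $C_1$ of the current graph $H[C]$ *unfinished* if the component $D$ of $H$ containing it has other sampled points. Let $C_2$ be the set of those other points. Partition $D$ into the set $T$ of points with neighbors in both $C_1$ and $C_2$, the set $A$ of points with neighbors only in $C_1$, and the rest $A'$. By (i), both $A\cup T$ and $A'\cup T$ have at least $2a$ points.

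Apply Lemma 4(i) to the $A$–$A'$ edges to obtain $F$ and $T'$. We claim that
$$|T|/a+|F|/a^2\ge1/3.$$
Otherwise $|T\cup T'|<a$, so $A\setminus T'$ and $A'\setminus T'$ each have at least $a$ points. The partition of $D$ into these two sets and $T\cup T'$ then violates (ii), since $|T|/a+3|F|/a^2<1$.

Hence $|T|\ge a/6$ or $|F|\ge a^2/6$. By Lemma 4(ii), the next random set contains a point of $T$ or an edge of $F$ with probability at least $c_1=1-e^{-1/48}$. In that case $C_1$ merges with another component. So each set multiplies the expected number of unfinished components by at most $1-c_1/2$. After $\ell$ further sets the expectation is at most $n(1-c_1/2)^\ell$, which proves (a).

(b) If (i) fails at $x$, then $x\in B(C)$ with probability at most $2ap\le1/5$.

Suppose instead that (ii) fails for $A,T,A'$, so $|T|<a$ and $e(A,A')<a^2$. Zero error requires one of four events:

- $S$ meets $T$. This has probability at most $1/10$.
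- $S$ contains an $A$–$A'$ edge. This has probability at most $1/100$.
- Every point of $A'$ has a neighbor in $S\cap A$. By Markov's inequality, this has probability at most $p\,e(A,A')/|A'|\le1/10$.
- The same holds with $A$ and $A'$ exchanged.

These bounds sum to less than $1/3$. ∎

**Remark 3.** Let $a^*$ be the supremum of all $a$ for which $H$ is $a$-robust, or $1$ if there is none. The sample size needed for exact recovery is then $\Omega(n/a^*)$ and $O((n/a^*)\log n)$ on every dataset. No pruning or change of linking radius is involved.

### 4.5 Clustering error of the bridge initialization

The square in Theorem 1 is real, even for small $k$. If two cliques are joined by a matching of $r$ edges, the sample contains one of these edges with probability at most $rp^2$. Algorithm 2 removes the square.

For $0<\eta\le1$, let $b_\eta$ be the number of core points with fewer than $(1+\eta)k$ neighbors.

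**Theorem 4.** Algorithm 2 has the following guarantees.

(a) With $h=k$,
$$\mathbb E\,\mathrm{err}\le(4k+8)\,W\,\frac nm .$$

(b) With $h=(1+\eta/2)\max\{pk,\ 32\eta^{-2}\log n\}$,
$$\mathbb E\,\mathrm{err}\le b_\eta+\frac{80\log n}{\eta^2}\,W\,\frac nm .$$

*Proof.* Condition on $S'$ and suppose that $K'\subseteq K$. We first show that
$$\mathbb E[\mathrm{err}\mid S']\le|K\setminus K'|+8W/p. \tag{2}$$

Define a graph $H^+$ on $K$ by joining two points if they are neighbors or have a common neighbor in $K'$. It contains $H$, so $W(H^+)\le W$. It does not depend on $S$. The final groups of Algorithm 2 are the components of $H^+[C]$, and each lies within one component of $H[C\cup Z]$.

Let $T_1^+$ be the set of points of $K\setminus C$ that are adjacent in $H^+$ to two or more final groups. The count in (1), applied to $H^+$, gives $\mathbb E|T_1^+|\le7W/p$. With $T_0=K\setminus B(C)$ as before, set
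$$T=\big(T_0\cup T_1^+\cup(K\setminus K')\big)\setminus(C\cup Z).$$
Its expected size is at most the right side of (2).

Every vertex of $H-T$ has a neighbor in $C$, and all its neighbors in $C$ lie in one final group. Label the vertex by the component of $H[C\cup Z]$ containing that group. Points of $C\cup Z$ are thereby labeled by their own components.

Consider an edge $xy$ of $H-T$. If both ends are in $C\cup Z$, their labels agree. Otherwise, say $y\notin C\cup Z$, so that $y\notin T_1^+$. Let $u\in C$ be a neighbor of $x$, taking $u=x$ if $x\in C$. If $x\notin C$, then $x\in K'$. In both cases $y$ is adjacent to $u$ in $H^+$. Hence $u$ is in the same group as the neighbors of $y$ in $C$, and the labels again agree. Lemma 1, with sampled core set $C\cup Z$, now gives (2).

(a) Here $K'\subseteq K$ always. For $x\in K$, the count $|B(x)\cap S'|$ is hypergeometric, with mean $\nu=p|B(x)|\ge pd(x)$ and variance at most $\nu$. It is below $k$ with probability at most $4k/\nu$. This is trivial for $\nu<2k$ and follows from Chebyshev's inequality otherwise. Summing over $x$ gives $\mathbb E|K\setminus K'|\le4kW/p$.

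(b) Let $\Lambda=32\eta^{-2}\log n$ and $\nu_0=\max\{pk,\Lambda\}$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). They show that a non-core point enters $K'$ with probability at most $e^{-\eta^2\nu_0/12}$. They also show that a point with $p|B(x)|\ge(1+\eta)\nu_0$ is left out with probability at most $e^{-\eta^2\nu_0/16}$. Both bounds are at most $n^{-2}$.

So, with probability at least $1-1/n$, we have $K'\subseteq K$, and each $x\in K\setminus K'$ has either $|B(x)|<(1+\eta)k$ or $d(x)<2\Lambda/p$. There are at most $b_\eta+2\Lambda W/p$ such points. The remaining event adds at most $1$ to the expected error. Finally, $(2\Lambda+8)W/p+1\le80\eta^{-2}(\log n)W/p$. ∎

**Remark 4.** Since $b_1\le2kW$, part (b) gives expected error $O\big(W(k+(n/m)\log n)\big)$ for every $k$.

### 4.6 Lower bounds

We now consider randomized adaptive algorithms that access the data only through queries, and we count queries in the worst case. Say that an algorithm *solves $(n,w,k,t)$* if it achieves $\mathrm{err}\le t$ with probability at least $2/3$ on every $n$-point dataset with $W\le w$ and minPts equal to $k$. Here $w$ is an integer.

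It suffices to describe hard instances as graphs. If $M$ is the adjacency matrix of a graph on $n$ vertices, then $nI+M$ is positive definite. It is the Gram matrix of Euclidean points whose squared distances are $2n-2$ on edges and $2n$ on non-edges. With $\varepsilon=\sqrt{2n-2}$, a distance reveals exactly one adjacency.

**Lemma 6.** Suppose an instance consists of $g$ independent gadgets, where gadget $i$ is generated from a fair bit $\theta_i$, and each answer depends on at most one gadget. Suppose no strategy making at most $q$ queries to a single gadget guesses its bit with probability above $0.55$. Then an algorithm making at most $gq/100$ queries in total misguesses at least $0.44g$ bits in expectation.

*Proof.* Run the algorithm against gadget $i$, simulating the others, and stop before it exceeds $q$ queries to that gadget. This shows that it guesses $\theta_i$ with probability at most $0.55+\Pr(\text{more than }q\text{ queries go to }i)$. These last probabilities sum to at most $g/100$. ∎

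**Theorem 5.** There is an absolute constant $c>0$ such that, if $2\le w\le t\le cn$ and $k\le n/(8w)$, solving $(n,w,k,t)$ requires $\Omega(n^2w/t)$ distance evaluations. This holds even on Euclidean datasets with $b_1=0$.

*Proof.* Take $g=w-1$ cliques of size $s=\lfloor n/(2g)\rfloor$. Put the remaining $z\ge n/2$ points in one further clique, the hub. All points have at least $2k$ neighbors. Each clique contributes at most $1$ to $W$, so $W\le w$.

Let $r=\lceil20t/g\rceil$ and $\mu=4r/(sz)$. For small $c$ we have $\mu n\le1/4000$. Gadget $i$ consists of the pairs between clique $i$ and the hub. Each such pair is independently an edge with probability $\theta_i\mu$.

Call such an edge *isolated* if it shares no endpoint with another gadget edge. If $\theta_i=1$, gadget $i$ has at least $2r$ edges except with probability $e^{-r/2}\le e^{-10}$. Its expected number of non-isolated edges is at most $4r\mu n\le r/1000$. So it has at least $r$ isolated edges except with probability $1/100$.

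Guess $\theta_i=1$ if and only if some output cluster meets both clique $i$ and the hub. Suppose the output agrees with $H-T$, where $|T|\le t$. Then the guess is right whenever $\theta_i=0$. If $\theta_i=1$, it is right unless $T$ meets every isolated edge of the gadget. Isolated edges are disjoint, so this happens for at most $t/r\le g/20$ of the gadgets with $r$ or more of them. A solving algorithm thus misguesses at most
$$g/3+g/100+g/20<0.44g \tag{3}$$
bits in expectation.

With $q=1/(10\mu)$ queries to one gadget, an edge is seen with probability at most $1/10$. Otherwise the answers are the same for both values of $\theta_i$. Lemma 6 therefore applies, and more than $g/(1000\mu)=\Omega(n^2w/t)$ evaluations are needed. ∎

The next result shows that for large minPts the square in Theorem 1 cannot be removed by any choice of query points. This includes the greedy $K$-center rule and rules that depend on earlier answers. The construction hides the edges between core points among edges to points that narrowly fail to be core.

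**Theorem 6.** There are absolute constants $c,c_0>0$ such that, if $w\ge2$ and $c_0w\log^2n\le t\le cn$, then for some $k=\Theta(n/w)$, solving $(n,w,k,t)$ requires $\Omega(n\sqrt{w/t})$ density queries. This holds even on Euclidean datasets.

*Proof.* Set
$$g=\lfloor w/2\rfloor,\quad s=\lfloor n/(4g)\rfloor,\quad k=3s,\quad r=\lceil20t/g\rceil,\quad \mu=128r/s^2,\quad\rho=\sqrt\mu .$$
For suitable $c$ and $c_0$, we have $s\mu\le1$ and $\rho\le1/2$, and $\rho s$ is at least a large multiple of $\log n$.

*Construction.* There are $g$ disjoint gadgets, and any leftover points are isolated. A gadget with bit $\theta$ has two cliques $L,R$ of size $s$ and an independent set $P$ of size $2s$. Each vertex of $L\cup R$ is independently *heavy* or *light*, with equal probability. Given these types, the remaining pairs are independent:

- An $L$–$R$ pair is an edge with probability $\theta\mu$ if both ends are heavy, and with probability $\rho$ otherwise.
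- A heavy vertex is adjacent to all of $P$.
- A light vertex is non-adjacent to each point of $P$ with probability $\rho$.

Heavy vertices have at least $3s$ neighbors and are core. Points of $P$ have at most $2s+1$ neighbors and are not core. The core points of a gadget thus lie in two cliques, so $W\le w$ always.

Call a gadget *good* if no light vertex is core, each of $L,R$ has at least $s/4$ heavy vertices, and, when $\theta=1$, some $r$ disjoint $L$–$R$ edges have both ends heavy.

A light vertex has $3s+\mathrm{Bin}(s,\rho)-\mathrm{Bin}(2s,\rho)$ neighbors, so it is core with probability at most $2e^{-\rho s/16}$. For the matching, process $\lceil s/4\rceil$ heavy vertices of $L$ greedily. While fewer than $r\le s/8$ are matched, each finds a free heavy partner with probability at least $1-(1-\mu)^{s/8}\ge s\mu/16$. The corresponding binomial variable has mean at least $2r$. By Chernoff bounds, a gadget is good with probability at least $0.99$.

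If a good gadget contains fewer than $r$ points of $T$, then $H-T$ has exactly $2-\theta$ components in it. So counting the output clusters that meet each gadget yields guesses satisfying (3). It remains to verify the hypothesis of Lemma 6, which we do with $q=1/(6000\rho)$.

*Posterior probabilities.* Let a query also reveal the type of the queried vertex. Fix a history of at most $q$ queries that is possible under $\theta=0$. The likelihood factorizes over the unqueried vertices of $L\cup R$, so under either value of $\theta$ their types are conditionally independent.

Consider such a vertex $v$. Suppose $b$ heavy vertices of the opposite clique have been queried, and $a$ of them are adjacent to $v$. Suppose $b'$ points of $P$ have been queried. If one of these $b'$ points is non-adjacent to $v$, then $v$ is certainly light. Otherwise the odds that $v$ is heavy are
$$O_\theta=\Big(\frac{\theta\mu}\rho\Big)^a\frac{(1-\theta\mu)^{b-a}}{(1-\rho)^{b-a+b'}},\qquad\text{with }0^0=1.$$
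Since $(b+b')\rho\le1/2$, the denominator lies in $[1/2,1]$. Recall that $\mu=\rho^2$. There are two cases:

- If $a\ge1$, then $O_0=0$ and $O_1\le2\rho$.
- If $a=0$, then $1\le O_1\le O_0\le2$ and $O_0-O_1\le2b\mu\le\rho$.

Let $\pi_\theta(v)$ be the posterior probability that $v$ is heavy. Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. We use $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$ and $\mathrm{kl}(0\|\pi_1)=\log(1+O_1)$. In all cases,
$$\pi_\theta\le\tfrac23,\qquad|\pi_0-\pi_1|\le2\rho,\qquad\mathrm{kl}(\pi_0\|\pi_1)\le3\rho .$$

*Information per query.* Revealing the type of the queried vertex contributes at most $3\rho$ to the relative entropy between the histories under $\theta=0$ and $\theta=1$. Given that type, the newly revealed pairs are independent. Their laws depend on $\theta$ in only two situations:

- A queried heavy vertex is adjacent to an unqueried $v$ in the opposite clique with probability $(1-\pi_\theta(v))\rho+\theta\pi_\theta(v)\mu$.
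- A queried point of $P$ is non-adjacent to an unqueried $v\in L\cup R$ with probability $(1-\pi_\theta(v))\rho$.

These probabilities lie in $[\rho/3,\rho]$ and change by at most $3\rho^2$ with $\theta$. Each of the at most $2s$ such pairs therefore contributes at most $54\rho^3$. As $s\rho^2\le1$, one query contributes at most $111\rho$ in all.

By the chain rule, $q$ queries give relative entropy at most $111/6000$. By Pinsker's inequality, the total variation distance is below $1/10$, so the bit is guessed with probability at most $0.55$. Lemma 6 shows that more than $gq/100=\Omega(n\sqrt{w/t})$ queries are needed. ∎

Combining the lower bounds with Theorems 1 and 4(a) and Markov's inequality gives the table in the introduction.

**Corollary 1.** Let $w\ge2$.

(a) For each fixed $k$ there is $c_k>0$ such that, for $w\le t\le c_kn$, solving $(n,w,k,t)$ takes $\Theta(n^2w/t)$ distance evaluations. Algorithm 2 attains this bound in running time as well.

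(b) For $c_0w\log^2n\le t\le cn$, solving $(n,w,k,t)$ takes $\Theta(n\sqrt{w/t})$ density queries in the worst case over $k$. Uniform DBSCAN++ attains this bound, and the worst case occurs at some $k=\Theta(n/w)$.

## 5. Conclusion

DBSCAN++ solves exactly a clustering problem close to the one it was given. How close depends on the single quantity $W$, with no role for dimension, smoothness or separation. For large minPts, uniform sampling is an optimal use of density queries. For fixed minPts, adding connecting points gives an optimal use of distance evaluations, and a constant fractional error then costs $O(nW)$ time.

The lower bounds concern access through distances. They do not restrict algorithms that exploit low-dimensional coordinates. We have not evaluated the bridge initialization empirically. One case of the theory also remains open: when minPts is large and many points sit at the core threshold, the number of individual distance evaluations needed lies between $n^2W/t$ and $n^2\sqrt{W/t}$.
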